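# When Is Finer Better? The Limits of Scale Selection in Microscaling Formats

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microscaling formats attach one quantized scale to each small block of a tensor. Fasoli et al. discovered that shrinking the blocks can increase the error, and several remedies have since been proposed on experimental grounds. We determine which scale selection rules are free of this inversion. Our main result is a rigidity theorem for rules that map the histogram of a block to a finite set of scales, under mild regularity conditions. Halving the block size never increases the mean squared error of any i.i.d. source if and only if the rule is an exact, possibly constrained, least-squares search. We also find the cost of this guarantee. For FP4 elements with three-mantissa-bit scales, a rule that is never worse than absmax needs eight candidate scales, and eight suffice. A format that looks only at the block maximum asymptotically loses 0.47 bit of resolution. Gaussian data behave much better. For every variance profile, only three rounding thresholds of the UE4M3 and UE5M3 formats can cause an inversion, and moving them removes it at all block sizes.

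## 1 Introduction

Quantization of large language models has moved from one scale per tensor to one scale per few dozen elements. Microscaling formats (Rouhani et al., 2023) implement this idea in hardware. Each reduction of the block size costs storage and bandwidth, and is justified by the expectation of a smaller error.

Fasoli et al. (2026) showed that this expectation can fail. With FP4 elements and FP8 UE4M3 scales, blocks of 8 can be worse than blocks of 16. They traced the effect to the quantization of the scales, reproduced it by numerically integrating a Gaussian model, and proposed the wider scale format UE5M3. Schaefer & Tabak (2026) found that better scale selection also removes the inversion in their experiments, and called for inexpensive heuristics that approximate an exhaustive search.

These studies test particular recipes on particular data. They leave open which recipes guarantee that finer is better, and how cheap such a recipe can be. We answer both questions, with three contributions:

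- **A classification of inversion-free rules.** Once scales are quantized, every regular rule other than an exact least-squares search has an inversion. This holds for all element and scale formats, whatever their range or precision (Theorem 1).
- **An exact account of absmax scaling on Gaussian data.** We find the number of scale mantissa bits needed, isolate the three thresholds responsible for the anomaly, and prove that the error is U-shaped in the block size (Theorems 2 and 3).
- **Mitigations with guarantees.** We repair absmax for Gaussian data. For arbitrary data, we determine the smallest search and the best search-free resolution (Theorems 4–6).

## 2 Background

### 2.1 Microscaling formats and scale rules

Signs are stored separately, so we work with magnitudes. An element format is a finite set $G\subset[0,\infty)$. FP4 has $G=\{0,\frac12,1,\frac32,2,3,4,6\}$, and INT-$b$ has $G=\{0,1,\dots,L\}$ with $L=2^{b-1}-1$. At scale $s$, a magnitude $x$ incurs the error
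$$e_s(x)=\min_{g\in G}(x-sg)^2 .$$
The scales with $p$ mantissa bits and unlimited exponent form the set
$$S_p=\{j2^k:\ j,k\in\mathbb Z,\ 2^p\le j<2^{p+1}\}.$$
UE4M3 and UE5M3 consist of $0,s_{\min},\dots,7s_{\min}$, followed by a segment of $S_3$ starting at $8s_{\min}$. They have $s_{\min}=2^{-9}$ and $2^{-17}$, respectively. The *absmax rule* selects the available scale nearest to $m/\max G$, where $m$ is the block maximum.

To describe general rules, fix a finite set $\mathcal X$ of input magnitudes, such as those of BF16, and a finite set $S$ of scales. A *rule* is a map $T$ from probability distributions on $\mathcal X$ to $S$. It is applied to the normalized histogram of a block, so it ignores the order of the elements and is the same at every block size. Put
$$\ell_s(\mu)=\sum_x\mu(x)e_s(x),\qquad \Phi(\mu)=\ell_{T(\mu)}(\mu),\qquad D_N(\mu)=\mathbb E\,\Phi(\hat\mu_N),$$
where $\hat\mu_N$ is the histogram of $N$ independent draws from $\mu$. Thus $D_N$ is the mean squared error (MSE) per element at block size $N$.

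Let $\mathcal P_A$ be the open simplex of distributions with support exactly $A$. Let $\Omega_A$ be the set of points where the restriction of $T$ to $\mathcal P_A$ is locally constant. We call $\Lambda(A)=T(\Omega_A)$ the *candidates* of the rule on $A$. A rule is *regular* if:

- **(R1)** The decision regions $T^{-1}(s)$ are definable in an o-minimal expansion of the real field. This includes all regions described by finitely many arithmetic operations, comparisons, roots, exponentials and logarithms (Wilkie, 1996).
- **(R2)** On a decision boundary, the error is that of an adjacent decision. That is, each $\mu\in\mathcal P_A$ is a limit of points $\mu_n\in\Omega_A$ with $\Phi(\mu_n)\to\Phi(\mu)$.

Absmax scaling, rounded root-mean-square (RMS) scaling, and least-squares searches with a fixed tie-breaking order are all regular.

### 2.2 Recent work on the block size anomaly

Four Over Six (Cook et al., 2025) tries the scales nearest to $m/6$ and $m/4$ and keeps the one with smaller squared error. Gupta et al. (2026) and Lin & Wan (2026) search wider windows. Schaefer & Tabak (2026) locate the Gaussian inversion numerically among the zero and subnormal scales. They report that it disappears under exhaustive search, and also under Four Over Six when zero scales are forbidden.

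We use one known property of FP4 (Chhugani et al., 2026; Lin & Wan, 2026, Lemma 4.1):
$$e_s(x)\le e_{2s}(x)\qquad\text{for }0\le x\le 7s. \tag{1}$$
It holds because every $x\le7$ has a nearest point of $2G$ in $2G\cap[0,6]\subset G$.

In stochastic programming, the expected optimum of a sample average is known to increase with the sample size (Norkin et al., 1998; Mak et al., 1999). Theorem 1 is a converse to that result. In approximation theory, $D_N$ is the Bernstein polynomial of $\Phi$. For continuous functions of one variable, monotonicity of these polynomials characterizes concavity. In several variables only weaker converses hold (Chang & Zhang, 1990; Dahmen & Micchelli, 1990). We obtain a full converse, with no continuity assumption, from the finiteness of $S$.

Nested grids, which appear in Theorem 6, were studied in other settings by de Bruijn & Erdős (1949) and Li (2020).

## 3 Finer granularity on arbitrary data

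### 3.1 Rules with the expected dependency on block size

A rule is *inversion-free* if $D_N(\mu)\le D_{2N}(\mu)$ for every source $\mu$ and every $N=1,2,4,\dots$

A rule is a *search* if there are nonempty lists $C(A)\subseteq S$, with $C(B)\subseteq C(A)$ whenever $A\subseteq B$, such that
$$\Phi(\mu)=\min_{s\in C(\operatorname{supp}\mu)}\ell_s(\mu)\qquad\text{for all }\mu. \tag{2}$$
In words, the values present in a block may disqualify some scales, for example through overflow. The rule then attains the least squared error among the remaining ones. Exhaustive search is the case $C(A)=S$.

Under a search, the best scale for a block is still allowed on each of its parts. Splitting a block therefore never increases its total error.

### 3.2 Every other rule is anomalous

Two examples show that a wide scale range is not enough. Both use FP4 elements and the scales $S_3$.

For absmax, draw the magnitudes 4 and 6 with equal probability. A block containing a 6 is represented exactly. A block of 4s receives the scale $11/16$ and has error $1/64$ per element. Hence $D_N=2^{-N}/64$, and finer is worse at every block size.

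For Four Over Six, draw $4$, $4.5$ and $6$ with probabilities $0.8$, $0.1$ and $0.1$. Let $n_x$ count the occurrences of $x$ in a block. The total error is $\min(n_4,n_{4.5})/4$ if the maximum is 6, is $n_4/4$ if the maximum is 4.5, and is zero otherwise. A block of 8 contains all three values with probability above $0.3$. Therefore
$$4D_8>0.8(0.9^7-0.8^7)+\tfrac{0.3}{8}>0.25,\qquad 4D_{16}\le0.8(0.9^{15}-0.8^{15})+0.1<0.24 .$$

One might hope that a better heuristic, though wrong on some blocks, would always be monotone on average. This is impossible.

**Theorem 1 (Rigidity).** *For every element format, every finite set of scales and every regular rule, the following are equivalent:*

*(a) The rule is inversion-free.*

*(b) No partition of any block increases its total error.*

*(c) The rule is a search.*

We outline the implication from (a) to (c) here and give the full proof in Appendix A. Monotonicity forces $D_N\le\Phi$ away from the decision boundaries. Now place the source on a boundary between two scales. Sampling noise sends the histogram to each side about half of the time, so the inequality can hold only if the two errors agree on the boundary. The next term, of order $N^{-1/2}$, shows that the rule takes the smaller error on each side. These local constraints make $\Phi$ concave and piecewise linear, which gives (2).

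**Among blocks with the same set of values, an inversion-free rule can switch scales only where their squared errors tie.** A threshold on the RMS, on a percentile or on a learned predictor that switches anywhere else produces an inversion.

The finiteness of $S$ is essential. Take $G=\{1\}$ and the unquantized scale $s=\lambda m_1$, where $m_k$ is the $k$-th moment of the histogram, $0<\lambda<2$ and $\lambda\ne1$. Then $\Phi=m_2-\lambda(2-\lambda)m_1^2$ is concave, so this suboptimal rule is inversion-free. Now round $s$ to the nearest point of a finite set. The rule switches between adjacent scales $s,s'$ at $\lambda m_1=(s+s')/2$, whereas their errors tie at $m_1=(s+s')/2$. **Arbitrarily fine quantization of the scale is enough to create an inversion.**

The proof uses nothing about the functions $e_s$. It therefore also covers rules that choose among several grids or zero points, and any additive loss.

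## 4 Theoretical framework for absmax scaling

### 4.1 The error as a sum over thresholds

We now specialize to the data model of Fasoli et al., with unequal variances allowed. A tensor is *conditionally Gaussian* if $X_i=\sigma_iZ_i$, where the $Z_i$ are independent standard Normal variables. The vector $(\sigma_i)$ is independent of $(Z_i)$, positive and square integrable, and otherwise arbitrary. This includes outlier channels, as well as Laplace and finite-variance Student-$t$ entries.

Let $\mathrm{MSE}_i(B)$ be the expected error of entry $i$ when it is quantized in the block $B$. A rule is *entrywise monotone* if $\mathrm{MSE}_i(B')\le\mathrm{MSE}_i(B)$ for all such tensors and all $i\in B'\subseteq B$. Changing the sign of $X_i$ changes only the sign of its own error, so the errors are uncorrelated. Entrywise monotonicity therefore also covers every fixed positive semidefinite quadratic loss, such as the output error of a linear layer.

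Consider a rule with increasing scales $s_k$ that uses $s_k$ when $t_{k-1}<m\le t_k$. For $X\sim\mathcal N(0,\sigma^2)$, define
$$c_k(\sigma)=\mathbb E\big[(e_{s_{k+1}}-e_{s_k})(|X|)\,\mathbf 1\{|X|\le t_k\}\big].$$
We call the threshold $t_k$ *safe* if $c_k(\sigma)\ge0$ for every $\sigma$.

Condition on the variances. Let $Y'$ and $Y$ be the largest magnitudes in $B'\setminus\{i\}$ and $B\setminus\{i\}$, with $\max\emptyset=0$. Enlarging $B'$ to $B$ crosses $t_k$ exactly when $|X_i|\le t_k$ and $Y'\le t_k<Y$. Telescoping and independence give
$$\mathrm{MSE}_i(B)-\mathrm{MSE}_i(B')=\sum_k c_k(\sigma_i)\,\mathbb P(Y'\le t_k<Y). \tag{3}$$
For absmax on $S_p$ the sum converges absolutely. Indeed, each value $x$ contributes to a bounded number of the $c_k$, and by at most $x^2$ to each.

**If every threshold is safe, the rule is entrywise monotone at all block sizes.**

### 4.2 Scales with unlimited range

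**Theorem 2.** *Absmax with scales in $S_p$ is entrywise monotone for FP4 if and only if $p\ge2$. For INT-$b$ with $b\ge4$, it is entrywise monotone if and only if $p\ge b-2$.*

The FP4 case is delicate because of the wide gap between 4 and 6. It rests on a Gaussian integral inequality proved in Appendix B. The theorem is derived in Appendix C.

Three mantissa bits thus suffice for FP4, INT4 and INT5, but not for INT6 or INT8. The necessity statements concern one entry among neighbors of different variances. They do not conflict with the absence of crossovers that Fasoli et al. report for UE5M1 on i.i.d. data.

### 4.3 FP4 with UE4M3 and UE5M3 scales

**Theorem 3.** *Consider absmax with FP4 elements and UE4M3 or UE5M3 scales, in units where $s_{\min}=1$.*

*(i) Exactly three thresholds are unsafe: $t_0=3$, $t_1=9$ and $t_2=15$.*

*(ii) For i.i.d. $\mathcal N(0,\sigma^2)$ entries, there is a finite $N^*(\sigma)\ge1$ such that $D_N$ is strictly decreasing up to $N^*(\sigma)$ and nondecreasing afterwards.*

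*(iii) As $\sigma\to0$,*
$$N^*(\sigma)\sim\frac{36}{\sigma^2\,\mathbb P(|X|>3)} .$$

Appendices C and D contain the proof. **The error has a single valley as a function of block size, and the valley moves to infinity as the tensor narrows.** Extra exponent bits lower $s_{\min}$, but sufficiently narrow tensors still show an inversion at any given block size.

## 5 Mitigation strategies and their cost

### 5.1 Moving three thresholds

**Theorem 4.** *In the setting of Theorem 3, replace the thresholds $3,9,15$ by $0,7,9$. The resulting rule is entrywise monotone.*

Appendix C shows that the three new thresholds are safe. The first change is the prevent-zero rule of Schaefer & Tabak (2026). The stored format and the multiplier are unaffected, as is every block with maximum above $15s_{\min}$. The repair does not extend the range, so UE5M3 remains useful for lowering the error of narrow tensors.

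### 5.2 Searching one octave

On arbitrary data, Theorem 1 requires a search. We now determine its size.

**Theorem 5.** *Take FP4 elements, scales in $S_p$ with $p\ge2$, and a finite $\mathcal X\subset(0,\infty)$. Let $s^{\rm abs}$ denote the absmax scale of a block.*

*(i) Choosing the best of the $2^p$ scales in $[s^{\rm abs},2s^{\rm abs})$ is inversion-free and is never worse than absmax on any block.*

*(ii) Suppose that $\mathcal X$ contains $s/2$, $s$, $3s/2$ and $6s$ for every $s\in S_p\cap[1,2)$. Let a regular rule be never worse than absmax on any block, with $|\Lambda(A)|<2^p$ for all $A$. Then for every $\kappa\ge1$ there are a source and powers of two $N<N'$ with $D_N>\kappa D_{N'}$.*

The proof is in Appendix E. For $p=3$, BF16 inputs satisfy the assumption on $\mathcal X$. **Eight candidates eliminate the inversion, while with seven or fewer it is unbounded.** In particular, it is unbounded for Four Over Six.

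### 5.3 Formats that need no search

Trial quantizations may be too slow for activations. Suppose instead that the scale is an arbitrary function $s(m)$ of the block maximum, and that we may design the grid $G$. Define the resolution of the format by
$$\eta=\sup_{0<x\le m}\frac{\sqrt{e_{s(m)}(x)}}{m}.$$
With $M$ magnitudes and no further constraint, the best resolution is $1/(2M)$.

**Theorem 6.** *Among pairs $(G,s(\cdot))$ with $|G|\le M$ that are inversion-free on every finite $\mathcal X\subset(0,\infty)$, the optimal resolution is*
$$\eta=\frac{\ln2+o(1)}{M}\qquad(M\to\infty).$$

The guarantee therefore costs $\log_2(2\ln2)\approx0.47$ bit per element. Integer elements with power-of-two scales asymptotically pay a full bit. The optimum is attained by a logarithmic grid whose number of points per octave halves from one octave to the next (Appendix F).

## 6 Conclusions

With quantized scales, a regular rule makes finer blocks better for every source exactly when it is a least-squares search. For FP4 with three-mantissa-bit scales, obtaining this guarantee without losing to absmax takes eight candidates. For conditionally Gaussian tensors no search is needed, because the anomaly comes from three thresholds that can be moved.

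These results concern squared error and do not by themselves control perplexity. The inversions supplied by Theorems 1 and 5 use discrete sources and may require long blocks, although the examples of Section 3.2 occur already between block sizes 8 and 16.

## Appendix A. Rigidity: proof of Theorem 1

Section 3.1 proves that (c) implies (b). Splitting a random block in half shows that (b) implies (a). Assume (a) from now on, and let $N$ range over powers of two.

**Step 1: geometry of the decision boundaries.** Fix a support $A$ with $d=|A|-1\ge1$. View $\mathcal P_A$ as an open convex subset of $\mathbb R^d$, and put $\Gamma=\mathcal P_A\setminus\Omega_A$. We use these standard facts (van den Dries, 1998, Chapters 4 and 7):

- A definable set is a finite disjoint union of $C^1$ cells, each an embedded submanifold.
- A nonempty definable set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$, and the boundary of a definable subset of $\mathbb R^d$ has dimension below $d$.
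- Definable maps do not increase dimension, and a definable subset of $\mathbb R^d$ of dimension below $d$ is nowhere dense.

The set $\Gamma$ is the union of the boundaries of the decision regions in $\mathcal P_A$. Hence $\dim\Gamma\le d-1$, and $\Omega_A$ is open and dense.

Decompose $\Gamma$ into $C^1$ cells. Let $\Gamma_0$ consist of the points of $\Gamma$ that lie in a cell of dimension at most $d-2$, or in $\overline E\setminus E$ for some cell $E$. Then $\dim\Gamma_0\le d-2$, with $\Gamma_0$ empty if $d=1$. Near each point of $\Gamma\setminus\Gamma_0$, the set $\Gamma$ is a $C^1$ hypersurface.

The function $\Phi$ is bounded, and it is linear near each point of $\Omega_A$. The law of large numbers and (a) therefore give
$$D_N(\mu)\uparrow\Phi(\mu)\qquad(\mu\in\Omega_A). \tag{4}$$

**Step 2: the errors tie on a boundary.** Let $z\in\Gamma\setminus\Gamma_0$. Choose a small open box $V\subset\mathcal P_A$ around $z$ in which $\Gamma$ is a $C^1$ graph over its tangent hyperplane at $z$. The graph separates $V$ into two connected sides $V_+$ and $V_-$. The rule is constant on each side, with linear error functions $\ell_+$ and $\ell_-$. Since $D_N$ is a polynomial, (4) yields
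$$D_N(z)\le\min\{\ell_+(z),\ell_-(z)\}. \tag{5}$$

Let $\nu$ be the unit normal at $z$ pointing into $V_+$. Under the source $z$, the vector $\xi_N=\sqrt N(\hat\mu_N-z)$ converges in distribution to a centered Gaussian vector $\xi$. This limit is nondegenerate in $\mathbb R^d$, because $z$ gives positive mass to every point of $A$.

If $y_N\to y$ and $\pm\nu\cdot y>0$, then $z+y_N/\sqrt N\in V_\pm$ for large $N$. Hence $\mathbb P(\hat\mu_N\in V_\pm)\to\frac12$, and
$$D_N(z)\to\tfrac12\big(\ell_+(z)+\ell_-(z)\big).$$
Together with (5), this gives $\ell_+(z)=\ell_-(z)$. The same argument applies at every point of $\Gamma\cap V$. By (R2), $\Phi$ equals the common value at those points.

**Step 3: the rule takes the smaller error.** The affine function $\ell_+-\ell_-$ vanishes on $\Gamma\cap V$. Either it is identically zero, or $\Gamma\cap V$ is a piece of its zero hyperplane. In both cases there is a real $\gamma$ with
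$$\Phi(\mu)=\ell_-(\mu)+\gamma\,\big(\nu\cdot(\mu-z)\big)_+\qquad(\mu\in V).$$
Chebyshev's inequality gives $\mathbb P(\hat\mu_N\notin V)=O(1/N)$. Since $\mathbb E\hat\mu_N=z$,
$$D_N(z)=\ell_-(z)+\gamma N^{-1/2}\,\mathbb E(\nu\cdot\xi_N)_++O(1/N).$$
The second moments of $\xi_N$ are bounded, so $\mathbb E(\nu\cdot\xi_N)_+\to\mathbb E(\nu\cdot\xi)_+>0$. Now (5) forces $\gamma\le0$. Thus $\Phi$ is concave near every point of $\mathcal P_A\setminus\Gamma_0$.

**Step 4: from local to global.** Fix $\mu\in\Omega_A$ and put $s=T(\mu)$. If a segment $[\mu,\mu']$ meets $\Gamma_0$, then $\mu'$ lies in
$$\{\mu+\tau(z-\mu):z\in\Gamma_0,\ \tau\ge1\},$$
which has dimension at most $d-1$. For every other $\mu'\in\mathcal P_A$, the function $\Phi$ is locally concave along the segment, and hence concave on it. It agrees with $\ell_s$ near $\mu$, so $\Phi(\mu')\le\ell_s(\mu')$.

This inequality extends to all of $\Omega_A$ by density and continuity. It follows that $\Phi=\min_{s\in\Lambda(A)}\ell_s$ on $\Omega_A$, and by (R2),
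$$\Phi=\min_{s\in\Lambda(A)}\ell_s\qquad\text{on }\mathcal P_A. \tag{6}$$
Both (4) and (6) are trivial when $|A|=1$.

**Step 5: comparison of supports.** Let $A\subseteq B$, $s\in\Lambda(B)$ and $\mu\in\Omega_A$. Choose $\mu_n\in\Omega_B$ converging to $\mu$. By (4) and (6),
$$D_N(\mu_n)\le\Phi(\mu_n)\le\ell_s(\mu_n).$$
Let $n\to\infty$ and then $N\to\infty$, to obtain $\Phi(\mu)\le\ell_s(\mu)$. By (R2), this holds throughout $\mathcal P_A$.

The lists $C(A)=\bigcup_{B\supseteq A}\Lambda(B)$ shrink as $A$ grows. By (6) and the last inequality, they satisfy (2). ∎

## Appendix B. A Gaussian inequality for the FP4 grid

Let $q(u)$ denote the point of $G$ nearest to $u$.

**Lemma 7.** *For FP4 and every $\beta>0$,*
$$I(\beta)=\int_0^{11/2}q(u)\,(q(u)-u)\,e^{-\beta u^2}\,du>0 .$$

*Proof.* Put $W(u)=\int_0^{\min(u,11/2)}q(x)(q(x)-x)\,dx$. On the rounding cell of a level $q$, and for $u\le11/2$, integration gives
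$$W(u)=\tfrac q2\big(a_q^2-(u-q)^2\big),$$
where $a_q^2=\frac1{16}$ for $q\le2$, $a_3^2=\frac18$, $a_4^2=\frac5{32}$ and $a_6^2=\frac7{16}$. For $u\ge11/2$ we have $W=9/16$. Set $v=u^2$ and $y=e^{-\beta}$. Integration by parts gives
$$I(\beta)/\beta=\int_0^\infty W(\sqrt v)\,y^v\,dv .$$

We bound the contribution of each interval on which $W$ has constant sign. Masses and means below refer to the measure $|W|\,dv=2u|W(u)|\,du$, and all come from integrals of polynomials. The positive lobe around a level $0<q\le4$ has mass $\frac43q^2a_q^3$, and its mean of $v$ is $q^2+\frac35a_q^2$. On positive lobes we apply Jensen's inequality.

| Range of $u$ | Sign | Mass | Position in $v$ | Contribution is at least |
|---|---|---|---|---|
| $[0,\,9/4]$ | $+$ | $0.156\ldots$ | mean $<3$ | $0.15y^3$ |
| $[9/4,\,3-a_3]$ | $-$ | $0.166\ldots$ | $v>5$ | $-0.17y^5$ |
| $[3-a_3,\,3+a_3]$ | $+$ | $0.530\ldots$ | mean $<9.1$ | $0.53y^{9.1}$ |
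| $[3+a_3,\,4-a_4]$ | $-$ | $0.156\ldots$ | $v>11$ | $-0.16y^{11}$ |
| $[4-a_4,\,4+a_4]$ | $+$ | $1.317\ldots$ | mean $<16.1$ | $1.3y^{16.1}$ |
| $[4+a_4,\,6-a_6]$ | $-$ | $6.92\ldots$ | $v>19$ | $-1.25y^{19}-5.75y^{25}$ |

The last row uses the value $\int(25-v)_+|W|\,dv=7.38\ldots<7.5$ on that interval, together with the chord bound
$$y^v\le y^{25}+\tfrac16(25-v)_+(y^{19}-y^{25})\qquad(v\ge19).$$

It remains to treat $v\ge(6-a_6)^2=28.50\ldots$ There $W(\sqrt v)$ is nonnegative, and it is concave in $v$ up to $30.25$. It therefore dominates the ramp that rises from $0$ at $v=28.75$ to $9/16$ at $v=30.25$ and then stays constant. Since $y^v$ decreases, replacing this ramp by a step at its midpoint lowers the integral. The tail thus contributes at least
$$\frac9{16}\,\frac{y^{29.5}}{\beta}\ge\frac9{16}\cdot10.5\,e\,y^{40}\ge16y^{40},$$
where we used $1/\beta\ge e\tau e^{-\beta\tau}$ with $\tau=10.5$.

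Jensen's inequality also gives $0.15y^3+0.02y^{9.1}\ge0.17y^5$. The first four rows therefore sum to at least $0.35y^{9.1}$. Altogether, $I(\beta)/\beta\ge y^{25}(\psi(\beta)-5.75)$, where
$$\psi(\beta)=0.35e^{15.9\beta}+1.3e^{8.9\beta}-1.25e^{6\beta}+16e^{-15\beta}.$$
For $\beta\ge0$,
$$\psi''(\beta)\ge225\big(0.35e^{15\beta}+16e^{-15\beta}\big)\ge450\sqrt{5.6}>1000 .$$
Finally, $\psi(0.1)=6.174\ldots$ and $\psi'(0.1)=-11.75\ldots$ Strong convexity gives $\psi(\beta)\ge6.17-12^2/2000>5.75$. ∎

## Appendix C. Safe and unsafe thresholds

Safety is invariant under rescaling. We may therefore take two adjacent scales to be integers $j$ and $j+1$, with absmax threshold $t=(j+\frac12)\max G$. Put $f(x)=e^{-\beta x^2}$ with $\beta=1/(2\sigma^2)$, and define
$$\tilde c_j=\int_0^t(e_{j+1}-e_j)f\,dx,\qquad \Delta_j(a)=\int_0^a(e_{j+1}-e_j)\,dx .$$
The number $\tilde c_j$ has the sign of the corresponding coefficient in (3).

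If $\Delta_j\ge0$ on $[0,t]$, integration by parts shows that the threshold is safe. If $\Delta_j(t)<0$, letting $\beta\to0$ shows that it is unsafe.

For $j\ge1$, differentiation of the locally Lipschitz function $r\mapsto e_r(x)$ gives
$$e_{j+1}(x)-e_j(x)=2\int_j^{j+1}q(x/r)\big(rq(x/r)-x\big)\,dr. \tag{7}$$

### C.1 FP4 with $j\ge3$

We first allow any $j\ge2$, so that $t=6j+3\ge5r$ for $r\in[j,j+1]$. Insert (7) into $\tilde c_j$ and split the $x$-integral at $11r/2$. The first part equals $r^2I(\beta r^2)$, which is positive by Lemma 7. Between $11r/2$ and $t$ the nearest level is 6. Hence
$$\tfrac12\tilde c_j>\int_j^{j+1}\!\int_{11r/2}^{t}6(6r-x)f(x)\,dx\,dr=\int\omega_j(x)f(x)\,dx. \tag{8}$$
The inner integral is oriented, and $\omega_j$ is obtained by exchanging the integrals.

The function $\omega_j$ vanishes below $11j/2$ and is nonpositive above $t$. In between,
$$\omega_j(x)=6(r_x-j)\big(3(r_x+j)-x\big),\qquad r_x=\min(j+1,\,2x/11).$$
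The last factor decreases in $x$. Thus $\omega_j$ changes sign once, from positive to negative, at some point $x_0$. Its integral is
$$\int\omega_j=\int_j^{j+1}3\Big(\frac{r^2}4-(t-6r)^2\Big)dr=\frac34\Big(j^2+j+\frac13\Big)-9. \tag{9}$$
This is positive for $j\ge3$. Since $f$ decreases, $\int\omega_jf\ge f(x_0)\int\omega_j>0$. Therefore $\tilde c_j>0$ for all $j\ge3$ and all $\beta>0$.

### C.2 FP4 with $j\le2$

For $j=0$, we have $e_1\le e_0$, strictly so above $1/4$. Hence $\tilde c_0<0$. A threshold at 0 is trivially safe.

For $j=1$, the difference $e_2-e_1$ is nonnegative on $[0,7]$, with integral $1/8$. On $[7,9]$ it equals $28-4x$, with integral $-8$. The threshold 9 is unsafe, and the threshold 7 is safe.

For $j=2$, direct integration gives $\Delta_2(15)=\frac{117}{8}-16<0$, so the threshold 15 is unsafe. Comparing the grids $2G$ and $3G$ shows that, within $[0,9]$, $\Delta_2$ decreases only on $[\frac54,\frac74]$, $[\frac{17}4,\frac{21}4]$ and $[\frac{17}2,9]$. Its values at the right endpoints are $\frac18$, $\frac18$ and $\frac{11}8$. Hence the threshold 9 is safe.

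All other adjacent scales of UE4M3 and UE5M3 have $j\ge3$. Together with (3), this proves Theorem 3(i) and Theorem 4. ∎

### C.3 Integer elements

Let $G=\{0,\dots,L\}$ and $Q(u)=\int_0^ue_1$. Then
$$\Delta_j(a)=(j+1)^3Q\Big(\frac a{j+1}\Big)-j^3Q\Big(\frac aj\Big).$$
For $u\le L$ we have $|12Q(u)-u|\le\max_{0\le w\le1/2}(w-4w^3)<\frac15$. For $w\ge0$ we have $12Q(L+w)=L+4w^3$.

*The case $j\ge L/2$.* For $u\le L+\frac12$,
$$\int_0^uq(x)(q(x)-x)\,dx=\tfrac{q(u)}2\big(\tfrac14-(u-q(u))^2\big)\ge0 .$$
By (7), $\Delta_j(a)\ge0$ for $a\le(L+\frac12)j$. Every larger $a\le t$ has the form $(L+w)j$ with $\frac12<w\le L/(2j)\le1$. Put $\rho=1+1/j\le2$, so that $(\rho^2-1)L\ge4w$. Then
$$\frac{12\Delta_j(a)}{j^3}\ge\rho^2(L+w)-\frac{\rho^3}5-L-4w^3\ge4w(1-w^2)+\rho^2\Big(w-\frac\rho5\Big)>0 .$$
The threshold is safe.

*The case $L\ge7$ and $1\le j\le(L+1)/4$.* Here $j\le2L/7$, and
$$12\Delta_j(t)\le L\Big(\frac52j^2+2j+\frac12\Big)+\frac{(j+1)^3}5-\frac{L^3}2\le(0.30+0.02-0.5)L^3<0 .$$
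The threshold is unsafe.

### C.4 Proof of Theorem 2

In $S_p$, the index $j$ ranges over $2^p\le j<2^{p+1}$. By C.1–C.3, all thresholds are safe exactly under the stated conditions on $p$. Sufficiency follows from (3).

For necessity, suppose that $c_k(\sigma)<0$, and give entry $i$ the standard deviation $\sigma$. Choose $a'\in(t_{k-1},t_k)$ and $a\in(t_k,t_{k+1})$. Let $B'$ contain $n$ further entries of standard deviation $a'/\sqrt{2\ln n}$. Form $B$ by adding $n$ entries of standard deviation $a/\sqrt{2\ln n}$.

As $n\to\infty$, $Y'\to a'$ and $Y\to a$ in probability. By dominated convergence, the right side of (3) tends to $c_k(\sigma)<0$. ∎

## Appendix D. The error curve: proof of Theorem 3(ii) and (iii)

Write $F_k=\mathbb P(|X|\le t_k)$ and $\bar F_k=1-F_k$. Equation (3) becomes
$$D_{N+1}-D_N=\sum_kc_k\,\bar F_k\,F_k^{N-1}. \tag{10}$$
We know that $c_0<0$ and that $c_k>0$ for $k\ge3$. We claim that $c_1\ge0$ implies $c_2>0$.

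If $c_1\ge0$, then C.2 gives $\frac18\ge8e^{-81\beta}$, so $\beta>1/20$. On $[11,15]$,
$$\omega_2(x)=\tfrac{60}{121}(x-11)(13.2-x).$$
The positive part of $\omega_2$ has mass $0.88$, and its mean of $x^2$ is below $147$. By (9), the negative part has mass $5.13$. Less than $0.44$ of this lies in $[13.2,14]$, where $x^2>174$. The rest, less than $4.7$, lies where $x^2\ge196$. By Jensen's inequality,
$$e^{147\beta}\int\omega_2f\ge0.88-0.44e^{-27/20}-4.7e^{-49/20}>0 .$$
The claim follows from (8).

Consequently, there is $k_0\le2$ with $c_k<0$ for $k\le k_0$ and $c_k\ge0$ for $k>k_0$. As in the proof of Descartes' rule of signs, divide (10) by $F_{k_0}^{N-1}$. Every term becomes nondecreasing in $N$, and the sum tends to $+\infty$. This proves (ii), with $N^*$ the first $N$ at which (10) is nonnegative.

Now let $\sigma\to0$. On $[0,\frac12]$ we have $e_1(x)=x^2-(x-\frac14)_+$, while $e_s(x)=x^2$ for $s=0$ and for $s\ge2$. Put
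$$\alpha=\mathbb E\big[(|X|-\tfrac14)_+\mathbf 1\{|X|\le\tfrac12\}\big].$$
Since $0\le e_s(x)\le x^2$ and $\mathbb E[X^2\mathbf 1\{|X|>\frac12\}]=o(\alpha)$, we obtain $c_0\sim-\alpha$, $c_1\sim\alpha$, and $c_k=o(\alpha)$ for $k\ge2$. The Gaussian tail estimate gives $\bar F_1/\bar F_0=e^{-(36+o(1))/\sigma^2}$.

Fix $\theta>0$ and take $N=\lceil36\theta/(\sigma^2\bar F_0)\rceil$. Then $F_1^{N-1}\to1$, and (10) equals
$$\alpha\bar F_0\Big(e^{-(36+o(1))/\sigma^2}-e^{-(36\theta+o(1))/\sigma^2}\Big).$$
For small $\sigma$, this is negative if $\theta<1$ and positive if $\theta>1$. Together with (ii), this proves (iii). ∎

## Appendix E. The size of the search: proof of Theorem 5

(i) Restrict $S_p$ to a finite interval containing every scale that the rule tries. The absmax scale is nondecreasing in the block maximum $m$. Hence minimizing the error over all $s\ge s^{\rm abs}$ in this interval is a search.

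Also, $m\le6(1+2^{-p-1})s^{\rm abs}\le7s^{\rm abs}$. By (1), any $s\ge2s^{\rm abs}$ can be halved without increasing the error. The minimum is therefore attained in $[s^{\rm abs},2s^{\rm abs})$, which contains $2^p$ scales, including the absmax scale.

(ii) Suppose that $D_N\le\kappa D_{N'}$ for all sources and all powers of two $N<N'$. Letting $N'\to\infty$ gives $D_N\le\kappa\Phi$ on every $\Omega_B$. Put
$$A=\bigcup_{s\in S_p\cap[1,2)}\{s/2,\ s,\ 3s/2\}.$$
Fix one such $s$ and let $B=A\cup\{6s\}$. Absmax selects $s$ on every block with support $B$. Thus $\Phi\le\ell_s$ at the rational points of $\Omega_B$, and by continuity on all of $\Omega_B$. The limiting argument of Step 5 in Appendix A then gives $\Phi\le\kappa\ell_s$ on $\Omega_A$.

Let points of $\Omega_A$ converge to the uniform distribution on $\{s/2,s,3s/2\}$, where $\ell_s=0$. Some $r\in\Lambda(A)$ is selected infinitely often along this sequence, so it represents all three values exactly. Thus $s/2=rg$ with $g,2g,3g\in G$. This forces $g\in\{\frac12,1,2\}$, and hence $r\in\{s,s/2,s/4\}$.

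These sets are disjoint for distinct $s\in[1,2)$. Therefore $|\Lambda(A)|\ge2^p$, a contradiction. ∎

## Appendix F. Search-free formats: proof of Theorem 6

A rule $s(m)$ is inversion-free on every finite input set if and only if
$$e_{s(m)}(x)\le e_{s(m')}(x)\qquad(0<x\le m\le m'). \tag{11}$$
Sufficiency is immediate. For necessity, apply Step 5 of Appendix A to the supports $\{x,m\}\subseteq\{x,m,m'\}$, and let the mass of $x$ tend to one.

**Lower bound.** Put $H_m=s(m)G$ and $h=2\eta$, which we may assume finite. By (11), for an open interval $J\subset(0,a)$, the sets $H_m\cap J$ shrink as $m\ge a$ increases. By the definition of $\eta$, they are nonempty as long as $hm<|J|$. We claim that
$$\int_a^{2a}|H_m\cap J|\,\frac{dm}m\ge(\lambda-1)_+\ln2,\qquad\lambda=\frac{|J|}{ha}. \tag{12}$$

We use induction on $|H_a\cap J|$. The claim is trivial if $\lambda\le1$, which includes the case $H_a\cap J=\emptyset$. Otherwise, some point lies in $H_m\cap J$ for every $m\in[a,\lambda a)$. It contributes at least
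$$\ln\min(\lambda,2)\ge\min(\lambda-1,1)\ln2 .$$
This point splits $J$ into two intervals, each with fewer points of $H_a$. By induction, they together contribute at least $(\lambda-2)_+\ln2$. Adding the contributions proves (12).

Fix $\delta>0$ and an integer $K$, and set $\rho=1+\delta$. Sum (12) over the disjoint intervals $J=(\rho^{i-1},\rho^i)$ with $1\le i\le n$, and over $a=2^k\rho^i$ with $0\le k<K$. Every $m$ involved lies in $[1,2^K\rho^n]$, and $|H_m|\le M$. Therefore
$$M(n\delta+K\ln2)\ge n\ln2\,\Big((2-2^{1-K})\frac{\delta}{\rho h}-K\Big).$$
Letting $n\to\infty$ gives
$$h\ge\frac{(2-2^{1-K})\ln2}{\rho\,(M+K\ln2/\delta)} .$$
Now let $M\to\infty$, and then $K\to\infty$ and $\delta\to0$. We obtain $M\eta\ge\ln2-o(1)$.

**Construction.** Let $K=\lfloor\frac12\log_2M\rfloor$. For a positive multiple $n$ of $2^K$, define
$$G=\{0\}\cup\Big\{2^{-i/n}:\ 0\le i\le(2K+2)n,\ \ 2^{\min(\lfloor i/n\rfloor,K)}\text{ divides }i\Big\}.$$
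Then $|G|\le2n+(K+1)n2^{-K}+2$. Choose the largest $n$ for which this bound is at most $M$, so that $n=(\frac12-o(1))M$.

Every gap of $G$ in the octave $[2^{-k-1},2^{-k}]$ has length at most $2^{-k}\cdot2^k\ln2/n=\ln2/n$. The gap next to zero has length $4^{-K-1}<1/M<\ln2/n$.

Put $r=2^{2^K/n}=1+o(1)$, and let $s(m)$ be the least integer power of $r$ that is at least $m$. Multiplication by $r$ lowers $i$ by $2^K$, so $rG\cap[0,1]\subseteq G$. Since $1\in G$, it follows that $e_s\le e_{rs}$ on $[0,s]$. Iterating this inequality proves (11). Finally,
$$\eta\le\frac{r\ln2}{2n}=\frac{\ln2+o(1)}{M}.\qquad∎$$
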